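# Optimal Communication for $k$-Means Clustering in Collaborative Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative graph clustering, $L$ participants hold different features of the same $n$ nodes and want $k$ clusters as good as the centralized ones. Intersecting local clusters is cheap, but guarantees only a constant approximation on general data. Aggregating all distances is accurate, but costs $k$ aggregations per node.

In this paper, we determine the communication needed for centralized accuracy. For every fixed $L\ge2$ and every dataset, a partition within $1+\varepsilon$ of the optimal $k$-means cost can be computed with $O(k^{L/(L+1)})$ words per node, plus a setup cost that depends on $n$ only polylogarithmically. For $\varepsilon\le1/k$ and large $n$, every randomized interactive protocol needs $\Omega(k^{L/(L+1)})$ bits per node. For two participants the answer is therefore $k^{2/3}$, up to the word length. If $\Delta\le k^L$ extra clusters are allowed, both bounds become $\min\{k^{L/(L+1)},\,k/\Delta^{1/L}\}$.

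**Index Terms:** attributed graph clustering, $k$-means, collaborative learning, communication complexity

## 1 Introduction

Attributed graphs describe objects through both their features and their links. A standard way to cluster them is to smooth the features along the edges and then run $k$-means [1], [17]. The features often belong to different organizations. A bank and a retailer, for example, may know different things about the same customers. Each can smooth its own features, but neither can tell alone which center is nearest to a customer.

Zhang et al. [1] give two methods for this vertical setting. Their basic method aggregates the distance from every node to every center, which takes $nk$ secure aggregations per pass. Their optimized method, kCAGC, intersects local clusters and then clusters the intersections. It is much cheaper, but its analysis assumes that each participant's data is well separated on its own. This raises the question of how much communication centralized accuracy needs when nothing is assumed about the data.

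Earlier results leave a wide gap. Ding et al. [2] and Curtin et al. [3] show that intersections give a constant approximation. Huang et al. [4] construct coresets with sublinear communication under an assumption on the data, and prove an $\Omega(n)$ bound without it. Local dimension reduction gives a factor $1+\varepsilon$ with $O(k/\varepsilon)$ or $O(\log(k/\varepsilon)/\varepsilon^2)$ numbers per node [5], [6]. Recent work prunes distance computations by the triangle inequality [7].

Consider $\varepsilon\le1/k$, where the allowed error is at most the cost of an average cluster. To our knowledge, no method was known to use $o(k)$ numbers per node in the worst case. For fixed $L$, the known lower bounds [2], [4] do not exceed the $O(\log k)$ bits per node that it takes to write down the labels.

We close this gap by using intersections in a different way. Each participant ranks the global centers by local distance, and the rankings are merged with a variant of the threshold algorithm of Fagin, Lotem and Naor [9]. Arbitrary rankings may have to be read to depth $\Omega(k)$. Fagin [8] obtains depth $k^{1-1/L}$ for *independent* rankings, and the same exponent governs set disjointness on independent inputs [10]. We assume no independence. Instead we show that, if many nodes need a deep search, some center assembled from pieces of the existing centers would improve the clustering. Local optimality therefore makes the search short.

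The contributions are as follows.

- We prove that, for centers that are stable under a small family of local moves, the exact nearest centers of all nodes can be found with $O(nLk^{L/(L+1)})$ aggregations (Theorem 1).
- We turn any centralized $\gamma$-approximation algorithm into a collaborative $(1+\varepsilon)\gamma$-approximation with this number of aggregations (Theorem 2).
- We prove a matching lower bound for all interactive protocols (Theorem 3).
- Both bounds extend to $k+\Delta$ output clusters. This gives the whole trade-off between exactly $k$ clusters and the $k^L$ intersections formed in [1]–[3].

## 2 Preliminaries

### 2.1 k-means clustering for attributed graphs

Let $G$ be a graph filter, for instance $G=(I-L_s/2)^\psi$, where $L_s$ is the normalized Laplacian. Let $X\in\mathbb R^{n\times m}$ be the filtered feature matrix, with rows $X_i$. For a partition $\mathcal U$ of the nodes and a list $C$ of centers, define
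$$\operatorname{cost}(\mathcal U)=\sum_{U\in\mathcal U}\sum_{i\in U}\|X_i-\mu(U)\|^2,\qquad \operatorname{cost}(C)=\sum_i\min_{c\in C}\|X_i-c\|^2,$$
where $\mu(U)$ is the mean of $U$. We write $\mathrm{OPT}$ for the minimum cost with at most $k$ clusters, and $z_+=\max\{z,0\}$.

### 2.2 Secure aggregation

An *aggregation* reveals the sum of $L$ numbers, one from each participant. It can be implemented securely [16]. As in [1], values are scaled to integers, so we take the entries of $X$ to be integers in $[-M,M]$. A *word* has $O(w)$ bits, where $w=\lceil\log_2(nmM/\varepsilon)\rceil$. An aggregation costs $L$ words.

## 3 The Proposed Methods

### 3.1 Problem Statement

#### 3.1.1 Centralized settings

Let $2\le k\le n$ and $0<\varepsilon\le1/2$. We fix a deterministic $\gamma$-approximation algorithm $\mathcal A$ for weighted $k$-means, where $\gamma\ge1$ is a constant. Exhaustive search gives $\gamma=1$.

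#### 3.1.2 Collaborative settings

The matrix is split as $X=[X^1,\dots,X^L]$ with $L\ge2$, and participant $\mathcal P_l$ holds $X^l$. A superscript $l$ on a vector denotes the block of $\mathcal P_l$. The graph is shared, so filtering needs no communication.

Participants have public randomness and post messages that everyone can read. For fixed $L$, point-to-point channels simulate this at a constant factor. The output partition must be determined by the transcript and the public randomness. Communication is the worst-case total number of bits.

We allow $k+\Delta$ output clusters, where $0\le\Delta\le k^L$, and always compare with the $k$-cluster optimum. The main case is $\Delta=0$. Define
$$R=\min\{k^{L/(L+1)},\ k/\Delta^{1/L}\},$$
where the second term is infinite if $\Delta=0$.

### 3.2 Basic method

Given centers $c_1,\dots,c_k$ and a node $x$, participant $\mathcal P_l$ computes $d_j^l=\|x^l-c_j^l\|^2$. The basic method aggregates $d_j=\sum_l d_j^l$ for every $j$ and picks the smallest. Good centers can be learned from a small weighted sample, as we show below. The bottleneck is then the single pass that labels the nodes, which takes $nk$ aggregations.

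### 3.3 Optimized method

#### 3.3.1 Mathematical intuition

Take $L=2$, and suppose that the best center of $x$ is outside the top $s$ of both local rankings. Choose two of the first participant's top $s$ blocks and take their midpoint. Attach one of the second participant's top $s$ blocks. If the first two blocks are far apart, the resulting point is noticeably closer to $x$ than every existing center.

There are $k^3$ points of this form, and about $s^3$ of them help $x$. If most nodes behave in this way, one such point helps an $(s/k)^3$ fraction of the nodes. Deleting a center hurts about a $1/k$ fraction. At a local optimum we therefore expect $(s/k)^3\lesssim1/k$, that is, $s\lesssim k^{2/3}$.

The full method must also handle centers at different scales, and centers whose local blocks nearly coincide.

#### 3.3.2 Selecting the centers

Given centers $C$, a participant $l$ and indices $j_1,\dots,j_L,j'$, define a *virtual center* $y$ by
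$$y^l=\tfrac12\big(c^l_{j_l}+c^l_{j'}\big),\qquad y^{l'}=c^{l'}_{j_{l'}}\quad(l'\ne l).$$
A *replacement* exchanges one center $c_j$ either for a virtual center or for a reflection $2c_j-c_{j'}$.

To *round* a center, clip it to $[-M,M]^m$ and move it to the nearest point of a fixed grid of step $2^{-O(w)}$.

**Protocol 1: Center selection**

1. Each $\mathcal P_l$ runs $\mathcal A$ on $X^l$ and posts its labels and cluster means. Replacing every local row by its mean gives a public matrix $\tilde X$. Run $\mathcal A$ on $\tilde X$ to obtain a partition $\mathcal V$.
2. Let $V_i\in\mathcal V$ contain node $i$. Aggregate $a_i=\|X_i-\mu(V_i)\|^2$ for all $i$, and put $\Phi=\sum_i a_i$. If $\Phi=0$, output $\mathcal V$ and stop.
3. Draw $S=O(k^4mw/\varepsilon^2)$ nodes independently with probabilities $q_i\propto a_i/\Phi+1/|V_i|$, and post their rows. Give each draw of node $i$ the weight $1/(Sq_i)$. Let $\widehat{\operatorname{cost}}$ be the cost on this weighted sample.
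4. Run $\mathcal A$ on the sample and round the centers. Put $\theta=\varepsilon\Phi/(100\gamma^2k)$.
5. While possible, make a deletion that raises $\widehat{\operatorname{cost}}$ by less than $4\theta$, or a rounded replacement that lowers it by more than $\theta/2$. Return the centers $C$.

Step 1 is the intersection method of [1]–[3]. Step 3 is sensitivity sampling [13], and step 5 is a form of local search [11]. Steps 4 and 5 need no communication.

#### 3.3.3 Assigning the nodes

In this description $k$ stands for $|C|$, which we may assume is at least 2. Let $\rho_j$ be the distance from $c_j$ to the nearest other center, and number the centers so that $\rho_1\le\dots\le\rho_k$. For $K=1,2,4,\dots$ with $K\le k$, put
$$\Gamma_K=\{j\le k: K\le j<2K\},\qquad \delta_K=\frac{\rho_K}{5\sqrt L}.$$

**Protocol 2: Assignment of a node $x$**

For $t=0,1,2,\dots$ do the following.

1. For each $K$, put $s=\lceil 2^t k^{L/(L+1)}\sqrt{K/k}\,\rceil$. If $|\Gamma_K|\le s$, declare all of $\Gamma_K$ candidates and set $\lambda_K=\infty$. Otherwise run steps 2 and 3 for this $K$.
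2. Each $\mathcal P_l$ sorts $\Gamma_K$ by increasing $d^l_j$ and posts:
   - the set $A^l$ of the first $s$ indices, and $\alpha^l=\max_{j\in A^l}d^l_j$;
   - a pivot $\pi\in A^l$ that maximizes $|\{j\in A^l:\|c^l_j-c^l_\pi\|\le\delta_K\}|$, which determines the set $F^l=\{j\in\Gamma_K:\|c^l_j-c^l_\pi\|>2\delta_K\}$;
   - if $|F^l|>s$, the set $B^l$ of the first $s$ indices of $F^l$, and $\beta^l=\max_{j\in B^l}d^l_j$. Otherwise $B^l=F^l$ and $\beta^l=\infty$.
3. The candidates are the members of all $A^l$, all $B^l$, and $\Gamma_K\setminus\bigcup_lF^l$. Put
$$\lambda_K=\min_l\Big(\beta^l+\sum_{l'\ne l}\alpha^{l'}\Big).$$
4. Aggregate $d_j$ for the candidates of all groups. If the smallest value is at most $\min_K\lambda_K$, output that candidate and stop.

#### 3.3.4 Using extra clusters

When $\Delta\ge1$, a simpler rule is available.

**Protocol 3: Assignment with $\Delta$ extra clusters**

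1. Choose a uniformly random set $T$ of $\min\{|C|,\lfloor\Delta^{1/L}\rfloor\}$ indices. Add all points $(c^1_{j_1},\dots,c^L_{j_L})$ with $j_1,\dots,j_L\in T$ as centers.
2. For each node, $\mathcal P_l$ posts its ranking of $C$ up to and including the first index $j_l\in T$.
3. Aggregate the distances to the posted centers and to $(c^1_{j_1},\dots,c^L_{j_L})$. Output the nearest.

### 3.4 Theoretical analysis

The following condition concerns the centers and places no restriction on the data. Protocol 1 enforces it.

**Definition 1.** For $\theta>0$, a list of centers is **$\theta$-stable** if every deletion raises its cost by at least $3\theta$, and no replacement lowers its cost by more than $\theta$.

**Theorem 1.** *Let $C$ be a list of at most $k$ centers that is $\theta$-stable for some $\theta>0$. Protocol 2 assigns every node to a nearest center in $O(\log k)$ iterations. It uses $O(nLk^{L/(L+1)})$ aggregations in total, with an absolute implied constant.*

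*Proof Sketch.* Stability bounds the total improvement that any virtual center offers, and it also forces the centers apart. A node that survives depth $s$ is improved by at least $s^{L+1}/2$ virtual centers. Double counting bounds the number of such nodes. Appendix A has the full proof.

**Theorem 2.** *For every input, Protocol 1 followed by Protocol 2 or Protocol 3 returns, with probability at least $0.9$, at most $k+\Delta$ clusters of cost at most $(1+\varepsilon)\gamma\,\mathrm{OPT}$. The communication is*
$$O\big(L^2\,nR+k^4m^2w/\varepsilon^2\big)\ \text{words}.$$
*For fixed $L$, the computation consists of $L+2$ calls to $\mathcal A$ and polynomial additional time.*

*Proof Sketch.* The sample estimates the costs of all rounded center lists accurately enough that local optimality on the sample gives stability on $X$. Appendix B has the full proof.

**Theorem 3.** *Fix $L\ge2$. Let $\varepsilon\le1/k$, and let $n$ exceed a sufficiently large polynomial in $k+\Delta$. Suppose that a protocol returns, on every input and with probability at least $2/3$, at most $k+\Delta$ clusters of cost at most $(1+\varepsilon)\mathrm{OPT}$. Then it communicates $\Omega(nR)$ bits, with a constant depending only on $L$. This holds already for $m=kL$ and $M=O(k)$, and for any number of rounds.*

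*Proof Sketch.* Half of the nodes encode $L$ sets of density $p\approx R/k$ with one common element. The other half hold $k$ centers in place, one for each possible common element. We show that a center which ignores the common element serves only an $O(p^L)$ fraction of the nodes well. A near-optimal solution cannot afford enough such centers, so it reveals many common elements. Each of these costs $\Omega(pk)$ bits. Appendix C has the full proof.

With $\gamma=1$, fixed $L$, $\varepsilon\le1/k$ and large $n$, Theorems 2 and 3 match up to the word length:

| Output clusters | $L=2$ | $L=3$ | Fixed $L$ |
|---|---|---|---|
| $k$ | $nk^{2/3}$ | $nk^{3/4}$ | $nk^{L/(L+1)}$ |
| $2k$ | $nk^{1/2}$ | $nk^{2/3}$ | $nk^{(L-1)/L}$ |
| $k+k^L$ | $n$ | $n$ | $n$ |

The upper bound applies to every graph filter. The lower bound applies to every invertible filter, since the raw features can be taken to be $G^{-1}X$.

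### 3.5 Security analysis

We make no privacy claim for the protocols as stated. They reveal local labels and means, the sampled rows, parts of the local rankings with their thresholds, and the aggregated distances. Theorem 3 does not restrict what a protocol reveals, so it also applies to secure protocols.

## 4 Conclusion

For a fixed number of participants and $\varepsilon\le1/k$, centralized $k$-means accuracy costs $k^{L/(L+1)}$ per node, up to constants and the word length. Separation of the local data is unnecessary, because local optimality of the centers supplies enough structure.

The results are asymptotic. We have not optimized the constants or run experiments. The optimal rate for $\varepsilon$ much larger than $1/k$ remains open, as does reaching our rate with a privacy guarantee.

## Appendix A: Proof for Theorem 1

The bound increases with $k$, so assume $|C|=k\ge2$. Let $D_i=\min_j\|X_i-c_j\|^2$. Let $U_1,\dots,U_k$ be the nearest-center clusters, with ties broken arbitrarily. Put
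$$f=\min_j|U_j|\rho_j^2.$$
Relating the cost of a deletion to the separation of centers is a standard idea; see [12].

**Lemma 1.** *We have $f>0$ and $\rho_K^2\ge Kf/n$ for all $K\le k$. Every virtual center $y$ satisfies*
$$\sum_i\big(D_i-\|X_i-y\|^2\big)_+\le4f.\tag{1}$$

*Proof.* Let $j$ attain $f$, and let $c_{j'}$ be the center nearest to $c_j$. Define
$$Q=\sum_{i\in U_j}\big(\|X_i-c_{j'}\|^2-D_i\big),\qquad Q'=\sum_{i\in U_j}\big(\|X_i-(2c_j-c_{j'})\|^2-D_i\big).$$
The parallelogram law gives $Q+Q'=2f$. Deleting $c_j$ changes the cost by at most $Q$, so $Q\ge3\theta$. Reflecting $c_j$ changes it by at most $Q'$, so $Q'\ge-\theta$. Hence $f\ge\theta>0$ and $Q\le3f$.

Now replace $c_j$ by $y$, and write $g_i=(D_i-\|X_i-y\|^2)_+$. A node outside $U_j$ pays at most $D_i-g_i$. A node in $U_j$ pays at most $\|X_i-c_{j'}\|^2-g_i$, because $\|X_i-c_{j'}\|^2\ge D_i$. Stability gives $Q-\sum_ig_i\ge-\theta$, which proves (1).

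Finally, $n\ge\sum_{j\le K}|U_j|\ge\sum_{j\le K}f/\rho_j^2\ge Kf/\rho_K^2$. ∎

We now prove Theorem 1.

*Correctness.* Suppose $j\in\Gamma_K$ is not a candidate. Then $j\in F^l\setminus B^l$ for some $l$, so $d_j^l\ge\beta^l$. Also $j\notin A^{l'}$ for all $l'$, so $d_j^{l'}\ge\alpha^{l'}$. Therefore
$$d_j\ge\lambda_K.\tag{2}$$
The stopping rule thus returns a nearest center. Once $2^tk^{L/(L+1)}\ge k$, all centers are candidates and the protocol stops.

*Work per iteration.* Two centers indexed by $\Gamma_K\setminus\bigcup_lF^l$ would be within $4\delta_K$ of each other in every block. Their distance would be at most $4\delta_K\sqrt L<\rho_K$, which is impossible in $\Gamma_K$. So that set has at most one member, and a group has at most $2Ls+1$ candidates. Summing over $K$, iteration $t$ uses $O(L2^tk^{L/(L+1)})$ aggregations for each active node. The lists, pivots and thresholds take the same order of words.

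*Number of active nodes.* Suppose that node $i$ does not stop in iteration $t$. Then every candidate has distance above $\min_K\lambda_K$. Together with (2), this shows that $\lambda_K\le D_i$ for some $K$. Let $N_K$ count the nodes with $\lambda_K\le D_i$ in this iteration. Fix one of them, and let $l$ attain the minimum defining $\lambda_K$. Then $|B^l|=s$ and $\alpha^l\le\beta^l<\infty$.

We claim that at least $s^2/2$ ordered pairs $(j,j')$ from $A^l\cup B^l$ satisfy $\|c_j^l-c_{j'}^l\|>\delta_K$.

- If fewer than $s/2$ members of $A^l$ are within $\delta_K$ of the pivot, the same holds around every member of $A^l$. Pairs inside $A^l$ then suffice.
- Otherwise, pair these at least $s/2$ members with the $s$ members of $B^l$, which are farther than $2\delta_K$ from the pivot.

For each such pair,
$$\Big\|X_i^l-\frac{c_j^l+c_{j'}^l}2\Big\|^2=\frac{d_j^l+d_{j'}^l}2-\frac{\|c_j^l-c_{j'}^l\|^2}4\le\beta^l-\frac{\delta_K^2}4.$$
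Complete the pair with any $j_{l'}\in A^{l'}$ for each $l'\ne l$. This gives at least $s^{L+1}/2$ index tuples whose virtual centers $y$ satisfy
$$D_i-\|X_i-y\|^2\ge\frac{\delta_K^2}4\ge\frac{Kf}{100Ln}.$$

There are at most $LK^{L+1}$ tuples $(l,j_1,\dots,j_L,j')$ with indices in $\Gamma_K$. Summing (1) over them gives
$$N_K\cdot\frac{s^{L+1}}2\cdot\frac{Kf}{100Ln}\le4fLK^{L+1}.$$
By the choice of $s$,
$$N_K\le\frac{800L^2nK^L}{s^{L+1}}\le800L^2n\,2^{-t(L+1)}(K/k)^{(L-1)/2}.$$
Since $L\ge2$, the sum over $K$ is at most $2800L^2n\,2^{-t(L+1)}$. Since $2800L^2\le2^{5(L+1)}$, at most $8^{5-t}n$ nodes survive iteration $t\ge5$. The work per node only doubles in each iteration, so the total is $O(nLk^{L/(L+1)})$. ∎

## Appendix B: Proof for Theorem 2

Implied constants in this appendix may depend on $\gamma$.

*The initial partition.* The local optimal costs sum to at most $\mathrm{OPT}$, so $\|X-\tilde X\|_F^2\le\gamma\,\mathrm{OPT}$. The square root of the cost of a fixed partition is the norm of an orthogonal projection of the data matrix, so it is 1-Lipschitz in that matrix. As in [2], [3], it follows that
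$$\sqrt\Phi\le\|X-\tilde X\|_F+\sqrt\gamma\big(\sqrt{\mathrm{OPT}}+\|X-\tilde X\|_F\big).$$
Hence $\mathrm{OPT}\le\Phi\le9\gamma^2\mathrm{OPT}$. If $\Phi=0$ we are done. Otherwise $\mathrm{OPT}\ge1/2$, since the data are integers.

*The sample.* Let $\eta=c\varepsilon/k$ for a small constant $c$. For any list $C$ of at most $k$ centers, apply the triangle inequality through $\mu(V_i)$, and then through each member of $V_i$ and average. This gives
$$\operatorname{dist}(X_i,C)^2\le2a_i+\frac{4(\Phi+\operatorname{cost}(C))}{|V_i|}\le O(k)\,q_i\operatorname{cost}(C).$$
The last step uses $\sum_i(a_i/\Phi+1/|V_i|)\le k+1$.

Thus $\widehat{\operatorname{cost}}(C)$ is an average of $S$ independent variables with mean $\operatorname{cost}(C)$ and range $[0,O(k)\operatorname{cost}(C)]$. By the Chernoff bound, its relative error exceeds $\eta$ with probability at most $2e^{-\Omega(\eta^2S/k)}$. There are $2^{O(kmw)}$ rounded lists. So with probability at least $0.95$, all of them satisfy
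$$|\widehat{\operatorname{cost}}(C)-\operatorname{cost}(C)|\le\eta\operatorname{cost}(C).\tag{3}$$
Assume this event.

The sample has total weight at most $(k+1)n$. A sufficiently small grid step $2^{-O(w)}$ therefore ensures that rounding raises either cost by at most $\eta\,\mathrm{OPT}$.

*The local search.* Comparing with a rounded optimum, step 4 gives $\widehat{\operatorname{cost}}\le(\gamma+O(\eta))\mathrm{OPT}$. The deletions add at most $4k\theta\le0.36\,\varepsilon\,\mathrm{OPT}$ in total. By (3), the final centers have cost at most $(1+\varepsilon)\gamma\,\mathrm{OPT}$.

Each replacement saves more than $\theta/2$, and $\theta\ge\varepsilon\,\mathrm{OPT}/(100\gamma^2k)$. There are therefore $O(k/\varepsilon)$ moves. Each is found among $O(Lk^{L+2})$ possibilities.

Let $C'$ come from the final list $C$ by a deletion or a replacement, and put $z=4\theta$ or $z=-\theta/2$ respectively. The stopping rule, (3) and the rounding bound give
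$$\operatorname{cost}(C')\ge\frac{(1-\eta)\operatorname{cost}(C)+z}{1+\eta}-\eta\,\mathrm{OPT}\ge\operatorname{cost}(C)+z-\frac\theta2,$$
if $c$ is small enough. Hence $C$ is $\theta$-stable.

*The assignment.* Protocol 1 posts $O(nL+km+Sm)$ words. If $R=k^{L/(L+1)}$, Theorem 1 completes the proof.

Otherwise use Protocol 3, which adds $|T|^L\le\Delta$ centers. If no participant posts a node's nearest center, then $(c^1_{j_1},\dots,c^L_{j_L})$ is at least as close to the node in every block. The output therefore has cost at most $\operatorname{cost}(C)$.

In a fixed ranking, the expected number of indices before the first member of $T$ is
$$\frac{|C|-|T|}{|T|+1}\le\frac{k}{\Delta^{1/L}}.$$
Since $R\ge1$, the expected communication is $O(L^2nR)$ words. By Markov's inequality, twenty times this bound holds with probability at least $0.95$.

In both cases we abort if the stated communication or time budget is exceeded. ∎

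## Appendix C: Proof for Theorem 3

Implied constants in this appendix depend only on $L$.

If $k$ is bounded in terms of $L$, it is enough to prove $\Omega(n)$. Give one participant a uniformly random bit for each node, and set all other entries to zero. Then $\mathrm{OPT}=0$, and a correct partition together with $k+\Delta$ further bits determines all $n$ bits. This gives the bound. From now on, $k$ is large.

### C.1 The instance

Let $\kappa\le1/(2L)$ be a small constant, fixed in Lemma 4. Until then, constants in $O(\cdot)$ do not depend on $\kappa$. Let $p$ be the largest reciprocal of an integer with $p\le\kappa R/k$. Then
$$pk\ge\kappa R/2,\qquad p\le\kappa,\qquad kp^{L+1}\le\kappa,\qquad\Delta p^L\le\kappa,\qquad\sqrt k\,p^L\le\kappa.\tag{4}$$

Features are indexed by $(j,l)\in[k]\times[L]$, and $\mathcal P_l$ holds those with second index $l$. For a vector $y$, its *slot* $y_j\in\mathbb R^L$ consists of the features with first index $j$. Let $y^{-j}$ be $y$ with slot $j$ set to zero.

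A *noise slot* is $\zeta=u-p\mathbf 1$, where the pattern $u$ equals each unit vector $e_l$ with probability $p$, and is zero otherwise. It satisfies
$$\mathbb E\zeta=0,\qquad\|\zeta\|\le1,\qquad\mathbb E\langle\zeta,v\rangle^2\le p\|v\|^2.$$

Let $c_j$ have slot $j$ equal to $(1-p)\mathbf 1$ and all other slots zero. A *query* is $x=c_J+\xi$, where $J$ is uniform in $[k]$, $\xi_J=0$, and the other slots of $\xi$ are independent noise slots. Thus slot $J$ of $x$ has the pattern $u=\mathbf 1$.

Put $N=k\lfloor n/(2k)\rfloor$. The dataset consists of $N$ independent queries, $N/k$ copies of each $c_j$, and further copies of $c_1$ to reach $n$ nodes. Multiplying by $1/p$ makes all entries integers of absolute value at most $2k/\kappa$.

Define the *gain* of a center $y$ on $x$ by
$$h(x,y)=\|x\|^2-\|x-y\|^2=2\langle x,y\rangle-\|y\|^2.$$
The center $c_J$ has gain $L(1-p)^2$ on its query.

### C.2 The gain of a single center

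A center can gain about $t$ from the noise with probability about $p^t$. The next lemma shows that its expected gain *beyond* an integer $t$ is smaller by another factor of $p$. This extra factor produces the exponent $L/(L+1)$.

**Lemma 2.** *For every $y$ and every integer $t\ge0$, conditionally on $J$,*
$$\mathbb E\,(h(\xi,y)-t)_+\le(8\sqrt L\,p)^{t+1}.$$

*Proof.* Let $b_t$ be the supremum of the left side over $y$. Setting $y_J=0$ only increases $h$, so assume $y_J=0$ and $y\ne0$.

For $a>0$ we have $(z-a)_+\le z^2/(4a)$. Taking $z=2\langle\xi,y\rangle$ and $a=\|y\|^2$ gives $b_0\le p$.

Let $t\ge1$ and $\phi(z)=(z-t)_+$. Write $h=h(\xi,y)=\sum_jZ_j$, where
$$Z_j=2\langle\xi_j,y_j\rangle-\|y_j\|^2\le\min\{1,2\|y_j\|\}.$$
Put $H_j=h-Z_j=h(\xi,y^{-j})$, and let $Z_j'$ be an independent copy of $Z_j$. We have $h\phi(h)\ge0$ and $\mathbb Eh=-\|y\|^2$. The usual resampling identity for covariances therefore gives
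$$\|y\|^2\,\mathbb E\phi(h)\le\operatorname{Cov}(h,\phi(h))=\sum_j\tfrac12\,\mathbb E\big[(Z_j-Z_j')\big(\phi(H_j+Z_j)-\phi(H_j+Z_j')\big)\big].$$
The variable $\psi_j=(H_j-t+1)_+$ is independent of $(Z_j,Z_j')$ and has mean at most $b_{t-1}$. There are two cases.

- Suppose $\|y_j\|\le1/4$. Then $Z_j,Z_j'\le1/2$, so both values of $\phi$ vanish unless $\psi_j>1/2$. They therefore differ by at most $2\psi_j|Z_j-Z_j'|$. The $j$th term is at most $b_{t-1}\mathbb E(Z_j-Z_j')^2\le8p\|y_j\|^2b_{t-1}$.
- Suppose $\|y_j\|>1/4$. Both values of $\phi$ lie in $[0,\psi_j]$, and $\mathbb E|Z_j-Z_j'|\le4p\|y_j\|_1\le16\sqrt L\,p\|y_j\|^2$. The $j$th term is at most $8\sqrt L\,p\|y_j\|^2b_{t-1}$.

Summing over $j$ gives $b_t\le8\sqrt L\,p\,b_{t-1}$. ∎

Put $r=1/(16\sqrt L)$. Call $y$ *anchored* if it is within $r$ of some $c_j$. Define the *list* of $y$ by
$$\Lambda(y)=\{j:\|y_j\|>r\}\ \text{ if }\|y\|\le6\sqrt L,\qquad\Lambda(y)=\emptyset\ \text{ otherwise}.$$
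Every list has size at most $\ell=36L/r^2=O(1)$.

**Lemma 3.** *Fix $y$. For a random query $x$, write $h=h(x,y)$ and $I=1\{J\in\Lambda(y)\}$. The following bounds hold.*

| | Quantity | Any $y$ | Anchored $y$ |
|---|---|---|---|
| (a) | $\mathbb E(1-I)(h-L+\frac12)_+$ | $O(p^L)$ | $O(p^{L+2})$ |
| (b) | $\mathbb E(h-L)_+$ | $O(\kappa/k)$ | $O(p/k)$ |
| (c) | $\mathbb E(h-2L-1)_+$ | $O(p^{L+2})$ | $O(p^{L+2})$ |

*Proof.* By (4), $p^{L+2}\le p/k\le\kappa/k$. Put $h'=h(\xi,y^{-J})$. Separating slot $J$ gives
$$h\le h'+\min\{L,\ 2\sqrt L\|y_J\|\}.\tag{5}$$
Lemma 2 with $t=L+1$ proves (c). Lemma 2 with $t=0$, together with $\Pr[I=1]\le\ell/k$, shows that the event $I=1$ contributes $O(p/k)$ to (b). It remains to treat the event $I=0$.

*Case $\|y\|>6\sqrt L$.* Here
$$h=2\langle c_J,y\rangle-\tfrac12\|y\|^2+2h(\xi,y/2)\le2\big(h(\xi,y/2)-L-1\big).$$
So $\mathbb Eh_+=O(p^{L+2})$, which gives (a) and (b).

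*Case $\|y\|\le6\sqrt L$.* If $I=0$, then $\sigma=2\sqrt L\|y_J\|\le1/2$. By (5), $(h-L+\frac12)_+\le(h'-L+1)_+$, which gives (a). By convexity,
$$(h-L)_+\le(h'-L)_++\sigma\,(h'-L+1)_+.$$
Also $\mathbb E\|y_J\|\le\|y\|/\sqrt k$. Applying Lemma 2 conditionally on $J$, the contribution to (b) is $O(p^{L+1}+p^L/\sqrt k)$. By (4), this is $O(\kappa/k)$.

*Anchored centers.* Let $y=c_j+v$ with $\|v\|\le r$. Then $j\in\Lambda(y)$, so $I=0$ implies $J\ne j$. In that case $h(x,c_j)\le\|\xi_j\|^2\le1$. With $\nu=4(L+1)$,
$$\begin{aligned}h&=h(x,c_j)+2\langle c_J-c_j,v\rangle+2\langle\xi,v\rangle-\|v\|^2\\&\le1+2\sqrt{2L}\,r+\nu r^2+\frac{h(\xi,\nu v)}\nu\\&\le\frac32+\frac{h(\xi,\nu v)-L-1}\nu.\end{aligned}$$
Since $L-\frac12\ge\frac32$, Lemma 2 bounds the contribution to both (a) and (b) by $O(p^{L+2})$. ∎

Call the dataset *typical* if two conditions hold:

- The bounds of Lemma 3 hold, with larger constants, for averages over its $N$ queries and for all $y\in[-1,1]^{kL}$ at once.
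- The average of $\|\xi\|^2$ over its queries is at most $2Lpk$.

The dataset is typical with probability at least $0.99$. To see this, consider the functions $1\{J=j\}(h(x,y)-z)_+$ for $j\in[k]$ and the three thresholds $z$ in Lemma 3. It suffices to estimate their means to accuracy $\chi=p^{L+2}/k$. They are bounded by $O(k)$ and are $O(k)$-Lipschitz in $y$ in the maximum norm. Hoeffding's inequality and a net of $O(k/\chi)^{kL}$ points show that $O(k^3\chi^{-2}\log(k/\chi))$ queries suffice. For fixed $\kappa$, this is polynomial in $k+\Delta$. The second condition also follows from Hoeffding's inequality, since $\mathbb E\|\xi\|^2\le Lpk$.

### C.3 Good partitions reveal the common elements

Let $J_i$ be the index $J$ of query $i$.

**Lemma 4.** *Let $\kappa$ be sufficiently small in terms of $L$, and let the dataset be typical. Take any partition into at most $k+\Delta$ clusters with cost at most $(1+1/k)\mathrm{OPT}$. Let $y(i)$ be the mean of the cluster of query $i$. Then $J_i\in\Lambda(y(i))$ for at least $N/(7L)$ queries.*

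*Proof.* All cluster means lie in $[-1,1]^{kL}$. Let $k_0$ count the points $c_j$ with no cluster mean within distance $r$. Let $k_1$ count the clusters whose means are not anchored. The points $c_j$ are more than $2r$ apart, so $k_1\le\Delta+k_0$.

Let $\bar h$ be the average gain of $y(i)$ on query $i$. Let $\Xi\le2NLpk$ be the sum of $\|\xi\|^2$ over the queries. The centers $c_1,\dots,c_k$ show that $\mathrm{OPT}\le\Xi$. The given partition costs at least
$$\Xi+NL(1-p)^2-N\bar h+(N/k)\,r^2k_0.$$
It follows that
$$\bar h\ge L-4Lp+r^2k_0/k.\tag{6}$$

We first show that
$$k_1p^L=O(\kappa).\tag{7}$$
If $\Delta\ge k$, then $k_1\le2\Delta$, and (7) follows from (4). Otherwise there are at most $2k$ clusters. Summing bound (b) over their means gives
$$\bar h\le L+O(p)+O(\kappa k_1/k).$$
Together with (6), this yields $r^2k_0\le O(pk)+O(\kappa)(\Delta+k_0)$. For small $\kappa$ we get $k_1=O(pk+\Delta)$, and (4) again gives (7).

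For any real $h$ and any $I\in\{0,1\}$,
$$h\le L-\tfrac12+(1-I)\big(h-L+\tfrac12\big)_++\big(L+\tfrac32\big)I+(h-2L-1)_+.$$
Apply this to each query and its cluster mean. Let $\bar I$ be the fraction of queries with $J_i\in\Lambda(y(i))$. Summing bounds (a) and (c) over the cluster means gives
$$\bar h\le L-\tfrac12+O\big(k_1p^L+(k+\Delta)p^{L+2}\big)+\big(L+\tfrac32\big)\bar I.$$
By (4), (6) and (7), we get $(L+\frac32)\bar I\ge\frac12-O(\kappa)$. Fix $\kappa$ so that the right side is at least $1/4$. Then $\bar I\ge1/(4L+6)\ge1/(7L)$. ∎

### C.4 Finding the common elements is expensive

The last lemma uses the conditional information method of Bar-Yossef et al. [14]. An information bound for finding a unique common element of two sets appears in [15]. We prove the sparse, many-query form that we need. Information is measured in nats, and $\mathrm{TV}$ is total variation distance.

**Lemma 5.** *Suppose that a protocol communicates at most $B$ bits, and that its transcript and public randomness determine lists $\Lambda_1,\dots,\Lambda_N$ of size at most $\ell$. Then*
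$$\frac1N\sum_i\Pr[J_i\in\Lambda_i]\le\frac\ell{k-1}+2(L+1)\tau,\qquad\tau=\sqrt{\frac{2B}{LpN(k-1)}}.$$

*Proof.* Generate the pattern of noise slot $(i,j)$ as $z_{ij}e_{o_{ij}}$. Here the owner $o_{ij}$ is uniform in $[L]$, and $z_{ij}$ is an independent bit with mean $q=Lp\le1/2$.

Let $W$ consist of the public randomness, all $J_i$ and all owners. Let $\Pi$ be the transcript. The bits are independent given $W$, so
$$\sum_{i,j}\mathrm I(z_{ij};\Pi\mid W)\le \mathrm H(\Pi\mid W)\le B.\tag{8}$$

Fix $(i,j)$, and fix all of $W$ except $o_{ij}$, with $J_i\ne j$. Let $P^u$ be the law of $\Pi$ when slot $(i,j)$ is forced to have the pattern $u\in\{0,1\}^L$. The remaining inputs of different participants are independent. By the rectangle property of protocols, $P^u(\pi)=\prod_lg_l(\pi,u_l)$ for some nonnegative functions $g_l$.

On the support of $P^0$, put $r_l=P^{e_l}/P^0$. Then $P^{\mathbf 1}/P^0=\prod_lr_l$, and so
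$$\mathrm{TV}(P^0,P^{\mathbf 1})=\mathbb E_{P^0}\Big(1-\prod_lr_l\Big)_+\le\sum_l\mathbb E_{P^0}(1-r_l)_+=\sum_l\mathrm{TV}(P^0,P^{e_l}).\tag{9}$$

Condition also on $o_{ij}=l$. By Pinsker's inequality, the information between $z_{ij}$ and $\Pi$ is at least
$$q\,\mathrm{KL}\big(P^{e_l}\,\big\|\,(1-q)P^0+qP^{e_l}\big)\ge\frac q2\,\mathrm{TV}(P^0,P^{e_l})^2.$$
Now choose $i$ uniformly, and choose $j$ uniformly from $[k]\setminus\{J_i\}$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_l\mathrm{TV}(P^0,P^{e_l})\le L\tau.$$
The actual conditional law of $\Pi$ is $P=(1-q)P^0+p\sum_lP^{e_l}$. By (9),
$$\mathbb E\,\mathrm{TV}(P,P^{\mathbf 1})\le(1+p)L\tau\le(L+1)\tau.$$

Consider the modified experiment in which slot $(i,j)$ is overwritten with the pattern $\mathbf 1$. The probabilities of $J_i\in\Lambda_i$ and of $j\in\Lambda_i$ each change by at most $(L+1)\tau$. In the modified experiment these probabilities are equal, because $J_i$ and $j$ play symmetric roles. In the actual experiment, $\Pr[j\in\Lambda_i]\le\ell/(k-1)$. The lemma follows. ∎

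We now prove Theorem 3. Run the given protocol on the random dataset. Afterwards, let each participant post its coordinate sums for every output cluster. This adds $O((k+\Delta)k\log(n/p))$ bits and makes every list $\Lambda(y(i))$ public.

With probability at least $2/3-0.01$, the dataset is typical and the protocol is correct. Lemma 4 gives
$$\frac1N\sum_i\Pr\big[J_i\in\Lambda(y(i))\big]\ge\frac1{11L}.$$
For large $k$ we have $\ell/(k-1)\le1/(22L)$. By Lemma 5 and (4), the extended protocol communicates $\Omega(Npk)=\Omega(nR)$ bits. When $n$ is a sufficiently large polynomial in $k+\Delta$, the added bits are less than half of this amount. The original protocol therefore communicates $\Omega(nR)$ bits. ∎
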